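# The Least Capacity of the Half Spaces under a Log-Concave Law

Claude

*Autonomous unpublished manuscript*

**Summary.** For a law $P$ on $\mathbb R^d$, let $tg(t)$ be the probability of the union of all half spaces of probability at most $t$. For fixed $d\ge2$, the infimum of the capacity $g(t)$ over laws with a log-concave density is shown to be asymptotic to $d(d+1)e^{1-d}(\log\log t^{-1})^{d-1}$ as $t\to0$. The constant is attained by $d$ independent standard exponential variables with a further one subtracted from each. The same law asymptotically minimizes the expected number of vertices of the sample's convex hull; in the plane the minimum is asymptotic to $3\log\log n$. The results give the least possible growth, over log-concave laws, of the supremum of $P_n/P$ on half spaces. This supremum tends to infinity almost surely for every such law when $d\ge3$, but not for every such law when $d=2$.

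## I. Introduction

Consider a law $P$ with a density on $\mathbb R^d$, an i.i.d. sample $X_1,X_2,\ldots$ from it, and the empirical measures $P_n$. Write $\mathscr H$ for the class of closed half spaces, and put
$$E_t=\bigcup\{H\in\mathscr H:P(H)\le t\},\qquad a(t)=P(E_t),\qquad g(t)=g_P(t)=a(t)/t .$$
Then $g$ is the *capacity function* of Alexander (1987). (He indexes by $P(H)(1-P(H))$, which changes none of our asymptotic statements.) It controls the behavior of $P_n$ on small sets; see also Giné and Koltchinskii (2006). In particular, Alexander's Theorem 5.2 shows that when $g$ is bounded, the variables
$$R_n=\sup\{P_n(H)/P(H):H\in\mathscr H,\ P(H)>0\}$$
are bounded in probability.

On the line $g\le2$, and for left half lines Daniels (1945) found the exact law
$$\mathbb P[\sup P_n/P\le x]=1-x^{-1},\qquad x\ge1. \tag{1.1}$$
In higher dimensions $g$ remains bounded for spherically symmetric laws with power tails. For normal laws, however, Alexander's Example 3.6 gives
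$$g(t)\sim C(Lt^{-1})^{(d-1)/2}, \tag{1.2}$$
where $Lx=\log\max(x,e)$. We ask how near a log-concave law can come to the one-dimensional behavior. Which such law has the least capacity, and how slowly can $R_n$ grow?

For uniform laws on convex bodies, $E_t$ is known as the *wet part*, and much is known about it. Bárány and Larman (1988) proved that for these laws and small $t$,
$$g(t)\ge c(Lt^{-1})^{d-1}. \tag{1.3}$$
Schütt (1991) showed that polytopes have this order, with a constant proportional to their number of flags. Let $N_n$ be the number of vertices of the convex hull of $X_1,\ldots,X_n$. Rényi and Sulanke (1963) obtained $\mathbb EN_n\sim2Ln$ for a triangle. Bárány and Buchta (1993) found the corresponding flag formula in all dimensions, and showed that simplices asymptotically minimize $\mathbb EN_n$ among convex bodies.

Wet parts of general laws were studied by Bárány et al. (2020). For log-concave laws, Giannopoulos and Pafis (2026) proved a doubling inequality for $a(t)$, and Pafis (2026a, b) obtained cap covering theorems and the relation $\mathbb EN_n\asymp g(1/n)$. These comparisons hold up to constants depending on $d$. By (1.2), the bound (1.3) does not extend to log-concave laws.

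We will show that for fixed $d\ge2$, with infima over all log-concave laws,
$$\inf_Pg_P(t)\sim\kappa_d\,(LLt^{-1})^{d-1},\qquad \kappa_d=d(d+1)e^{1-d}, \tag{1.4}$$
$$\inf_P\mathbb EN_n\sim d(d+1)\theta_d\,(LLn)^{d-1}. \tag{1.5}$$
Here $\theta_d$ is defined in Sect. II, and $\theta_2=\frac12$. One law, whose density has simplices as level sets, attains both constants. In Sect. V we obtain a counterpart of (1.1) and show that $\kappa_d$ is also the best constant in the growth of $R_n$ in distribution.

The main step is a pointwise comparison of an arbitrary log-concave measure with an exponential measure on a cylinder, which loses no constant factor. We integrate it over successive slices of a level set of the density. Slicing in this way, and counting contributions by vertices and flags, are ideas from the work of Bárány and Larman, Schütt, and Bárány and Buchta.

Throughout, $d\ge2$ is fixed and $m=d-1$. A *log-concave law* is one with a log-concave density, which we take upper semicontinuous. Standard facts about convex bodies may be found in Schneider (2014). The 2026 preprints cited above are used only for the results of Sect. V.

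## II. An Inequality

For a measure $\mu$ on $\mathbb R^d$, let $\Pi_\mu$ be a Poisson process with intensity $\mu$. Define
$$D_\mu(x)=\inf\{\mu(H):x\in H\in\mathscr H\},\qquad q_\mu(x)=\mathbb P[x\notin\operatorname{conv}\Pi_\mu],$$
where conv denotes the set of finite convex combinations. The function $D_\mu$ is the half space depth. Its infimum is attained when $\mu$ is finite and has a density, so $E_t=\{D_P\le t\}$.

Our model is the measure $\Lambda_w$, $w>0$, with density $we^{-y}$ at $(s,y)\in[0,\infty)^m\times\mathbb R$. We view it from the point $x_*=(\mathbf 1,0)$, where $\mathbf 1=(1,\ldots,1)$. For $b\in(0,\infty)^m$,
$$\Lambda_w\{y\ge b\cdot(s-\mathbf 1)\}=w\prod_{j=1}^m\frac{e^{b_j}}{b_j}. \tag{2.1}$$
Every other half space with $x_*$ on its boundary has infinite mass. Hence the depth of $x_*$ is $e^mw$, attained at $b=\mathbf 1$. Set
$$\varphi(w)=q_{\Lambda_w}(x_*),\qquad \theta_d=\int_0^\infty\varphi(w)\,dw .$$
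The function $\varphi$ is nonincreasing, and $\exp(-e^mw)\le\varphi(w)\le2^de^{-w/2}$. The upper bound holds because $x_*$ is in the convex hull once each of the $2^d$ unit cubes with vertex $x_*$ contains a point. Thus $0<\theta_d<\infty$.

**Theorem 2.1.** *Let $\mu$ be a finite measure on $\mathbb R^m\times\mathbb R$ with log-concave density $f$. Let $x=(h,u)$ be interior to its support, with $h\in(0,\infty)^m$. Put*
$$w=h_1\cdots h_m\int_u^\infty f(h,v)\,dv,$$
*and suppose $\mu$ has mass at most $\varepsilon$ outside $[0,\infty)^m\times\mathbb R$. Then*
$$D_\mu(x)\le e^mw+\varepsilon,\qquad q_\mu(x)\ge e^{-\varepsilon}\varphi(w). \tag{2.2}$$

The theorem explains the form of (1.4). In the variables $(h,w)$, the measure $\mu$ becomes $dw\prod dh_j/h_j$, whatever $f$ may be. For $\mu=P/t$, the range $w\le e^{-m}$ supplies the factor $e^{1-d}$. The $h_j$ will range over relative sizes from about $1/Lt^{-1}$ to $1$, which supplies the iterated logarithms.

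*Example 2.2.* Let $d=2$, and let $\beta$ be the largest slope of a segment joining $x_*$ to a point of $\Pi_{\Lambda_w}$ on its right. Then $\mathbb P[\beta\le b]=e^{-w/b}$ for $b>0$. Almost surely, $x_*$ is outside the convex hull exactly when no point on its left lies on or above the line of slope $\beta$ through $x_*$. Given $\beta=b$, this has probability $\exp(-w(e^b-1)/b)$. Therefore
$$\varphi(w)=\int_0^\infty wb^{-2}\exp(-we^b/b)\,db,\qquad \theta_2=\int_0^\infty e^{-2b}\,db=\tfrac12 .\qquad\square$$

## III. The Least Capacity

Let $P_k$ be log-concave laws with densities $f_k$, and let $t_k\to0$. We call a convex body $K$ a *limit shape* of $(P_k,t_k)$ if suitable invertible affine images of the sets
$$\{f_k\ge t_k\max f_k\}$$
converge to $K$ in the Hausdorff metric. By the theorems of John and Blaschke, every sequence has a subsequence with a limit shape. Even a single law can produce many shapes; compare Fresen (2013).

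Write $\operatorname{vert}(K)\le\infty$ for the number of extreme points of $K$.

**Theorem 3.1.** *If the $P_k$ are log-concave, $t_k\to0$, and $(P_k,t_k)$ has limit shape $K$, then*
$$\liminf_k\ g_{P_k}(t_k)/(LLt_k^{-1})^{d-1}\ge d\,e^{1-d}\operatorname{vert}(K).$$

For a polytope $K$ with $0$ in its interior, let $\|x\|_K=\inf\{u>0:x\in uK\}$, and let $P_K$ have density proportional to $\exp(-\|x\|_K)$. Its level sets are dilates of $K$. A *flag* of $K$ is an increasing sequence of faces of dimensions $0,1,\ldots,d-1$. Write $\operatorname{flag}(K)$ for the number of flags, and put
$$\kappa(K)=e^{1-d}\operatorname{flag}(K)/(d-1)!\,.$$

**Theorem 3.2.** *For every such polytope, $g_{P_K}(t)\sim\kappa(K)(LLt^{-1})^{d-1}$ as $t\to0$.*

A simple polytope has $d!$ flags at each vertex. Hence Theorem 3.1 is sharp for every simple polytope, and in particular for every polygon. We do not know the best bound for limit shapes that are nonsimple polytopes.

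*Example 3.3.* Let $Y_0,\ldots,Y_d$ be independent standard exponential variables. The vector $(Y_1-Y_0,\ldots,Y_d-Y_0)$ has density
$$(d+1)^{-1}\exp\Big(-\sum_i x_i-(d+1)\max(0,-x_1,\ldots,-x_d)\Big).$$
Its law is thus $P_K$ for a simplex $K$. There are $(d+1)!$ flags, so $\kappa(K)=\kappa_d$.

For $d$ independent Laplace variables, $K$ is a cross-polytope and $\kappa(K)=2^dd\,e^{1-d}$. $\square$

Every convex body has at least $d+1$ extreme points, with equality only for simplices. Passing to subsequences with a limit shape gives the following.

**Corollary 3.4.** *Relation (1.4) holds, and the law of Example 3.3 attains its constant. If the $P_k$ are log-concave, $t_k\to0$, and*
$$\limsup_k\ g_{P_k}(t_k)/(LLt_k^{-1})^{d-1}<\frac{d+2}{d+1}\,\kappa_d,$$
*then every limit shape of a subsequence is a simplex.* $\square$

In the same way, the least constant among centrally symmetric log-concave laws in the plane is $8/e$. It is attained by two independent Laplace variables.

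## IV. The Convex Hull of the Sample

The union of the half spaces with $P_n(H)=0$ is the complement of the sample's convex hull. Its expected probability is $\mathbb EN_{n+1}/(n+1)$ (Efron 1965). The second inequality in (2.2) lets us treat this random version of $E_t$ with exact constants too.

**Theorem 4.1.** (i) *Suppose the $P_k$ are log-concave, $n_k\to\infty$, and $(P_k,1/n_k)$ has limit shape $K$. Then, for samples from $P_k$,*
$$\liminf_k\ \mathbb EN_{n_k}/(LLn_k)^{d-1}\ge d\,\theta_d\operatorname{vert}(K).$$

(ii) *For samples from $P_K$, where $K$ is a polytope with $0$ in its interior,*
$$\mathbb EN_n\sim\frac{\theta_d\operatorname{flag}(K)}{(d-1)!}\,(LLn)^{d-1}.$$

*Consequently (1.5) holds, and the law of Example 3.3 attains its constant.*

In the plane, then, $\mathbb EN_n\ge(3-o(1))LLn$ uniformly over log-concave laws, and the constant $3$ cannot be increased.

## V. The Largest Ratio $P_n/P$

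A sample point of depth less than $1/(nx)$ forces $R_n>x$. The next theorem shows that, for large $x$, this is essentially the only way for $R_n$ to exceed $x$.

**Theorem 5.1.** *There is a constant $A=A(d)\ge3$ with the following property. Let $P$ be log-concave, let $nx>e$, and put $G=x^{-1}g(1/(nx))$. Then*
$$\mathbb P[R_n\le x]\le e^{-G}. \tag{5.1}$$
*If also $x\ge A$, then*
$$\mathbb P[R_n\le x]\ge\exp\big(-(1+A/x+n^{-1/3})G\big)-\exp(-n^{1/3}/4). \tag{5.2}$$

By Corollary 3.4, $g(t)\to\infty$ uniformly over log-concave laws. This yields the following counterpart of (1.1).

**Corollary 5.2.** *As $n\to\infty$, uniformly over log-concave laws and $x\ge1$,*
$$\mathbb P[R_n\le x]-\exp\big(-x^{-1}g(1/(nx))\big)\to0. \tag{5.3}$$
*For each $y>0$, with the supremum over log-concave laws,*
$$\lim_n\ \sup_P\ \mathbb P[R_n\le y\kappa_d(LLn)^{d-1}]=e^{-1/y}. \tag{5.4}$$
*Under each law $P_K$ of Theorem 3.2, $\mathbb P[R_n\le y\kappa(K)(LLn)^{d-1}]\to e^{-1/y}$.*

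The almost sure lower envelope is smaller by a factor $LLn$, which makes the plane a critical case.

**Theorem 5.3.** (i) *For every log-concave law,*
$$\liminf_nR_n/(LLn)^{d-2}\ge\kappa_d\quad\text{a.s.}$$

(ii) *Under each law $P_K$ of Theorem 3.2, this lower limit equals $\kappa(K)$ a.s. if $d\ge3$. It is finite a.s. if $d=2$.*

Thus $R_n\to\infty$ in probability for every log-concave law. The divergence is almost sure for all of them exactly when $d\ge3$. We have not determined the value of the lower limit for $P_K$ in the plane.

## VI. Proof of the Inequality

*Proof of Theorem 2.1.* For $z=(z',z_d)\in\mathbb R^m\times\mathbb R$, let
$$T(z)=h_1\cdots h_m\int_{z_d}^\infty f(z',v)\,dv .$$
Marginals of log-concave functions are log-concave (Prékopa 1973), so $T$ is log-concave. It is positive near $x$, and $T(x)=w$. Hence there is a vector $\xi$ such that
$$T(z)\le we^{-\xi\cdot(z-x)}\quad\text{for all }z. \tag{6.1}$$
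Since $T$ is strictly decreasing in $z_d$ near $x$, we have $\xi_d>0$.

Introduce the affine coordinates $s_j=z_j/h_j$ $(j\le m)$ and $y=\xi\cdot(z-x)$. In them, $x$ becomes $x_*$. The mass per unit $ds$ of the vertical ray above $(s,y)$ is $T$, and $T\le we^{-y}$ by (6.1). Therefore
$$\mu\{y\ge\mathbf 1\cdot(s-\mathbf 1)\}\le\varepsilon+w\int_{[0,\infty)^m}e^{-\mathbf 1\cdot(s-\mathbf 1)}\,ds=\varepsilon+e^mw .$$
This is the first inequality.

For the second, move each point $(s,y)$ of $\Pi_\mu$ with $s\in[0,\infty)^m$ to $(s,\log(w/T))$. By (6.1), no point moves down. On each vertical line, $T$ carries the mass to Lebesgue measure on a subinterval of $(0,\infty)$. The moved points thus form a Poisson process with intensity at most $\Lambda_w$. Add independent points to obtain a process $\Xi$ with intensity $\Lambda_w$.

With probability at least $e^{-\varepsilon}$, independently of $\Xi$, the process $\Pi_\mu$ has no points outside $[0,\infty)^m\times\mathbb R$. Suppose this occurs and $x_*\in\operatorname{conv}\Pi_\mu$. Then $\operatorname{conv}\Xi$ contains a point $(\mathbf 1,y)$ with $y\ge0$. Almost surely it also contains one with $y<0$, because $\Lambda_w(U\times(-\infty,0))=\infty$ for every nonempty open $U\subset(0,\infty)^m$. Hence $x_*\in\operatorname{conv}\Xi$. It follows that $q_\mu(x)\ge e^{-\varepsilon}\varphi(w)$. $\square$

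## VII. Proofs of the General Results

We treat the capacity and the convex hull together. Given $P$ and $t$, put $\mu=P/t$ and $r=\log t^{-1}$. Let $(\psi,\psi_\varepsilon,\omega)$ denote either of the triples
$$\psi=1\{D_\mu\le1\},\qquad\psi_\varepsilon(w)=1\{e^mw+\varepsilon\le1\},\qquad\omega=e^{-m};$$
$$\psi=q_\mu,\qquad\psi_\varepsilon(w)=e^{-\varepsilon}\varphi(w),\qquad\omega=\theta_d .$$
In both cases $0\le\psi\le1$ and $\int_0^\infty\psi_0=\omega$, and Theorem 2.1 gives $\psi(x)\ge\psi_\varepsilon(w)$. Set
$$\Psi(P,t)=\int\psi\,d\mu .$$
This quantity is affinely invariant. In the first case it equals $g_P(t)$.

We need some standard estimates for level sets. Let the density $f$ of $P$ attain its maximum $f_0$ at $z_0$, and put $B(u)=\{f\ge e^{-u}f_0\}$. Log-concavity gives
$$B(u)\subset B(u')\subset z_0+(u'/u)(B(u)-z_0),\qquad0<u\le u'. \tag{7.1}$$
Write $|\cdot|$ for volume. Since $f_0|B(1)|\le e$, we get $f_0|B(u)|\le eu^d$ for $u\ge1$. Hence
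$$P(B(u)^c)\le\int_u^\infty f_0e^{-v}|B(v)|\,dv\le C(d)u^de^{-u}.$$
In particular, with $r_+=r+(d+1)\log r$,
$$\mu(B(r_+)^c)=O(1/r)\quad\text{uniformly in }P. \tag{7.2}$$

Let a convex body have width $b$ in the direction of a unit vector $\mathbf e$, and let $0<\delta\le\frac12$. Its *$\delta$-cap* in that direction consists of its points within distance $\delta b$ of the supporting hyperplane with outer normal $\mathbf e$.

**Lemma 7.1.** (i) *Suppose convex bodies $B_k$ converge to a convex body $K$ with at least $N<\infty$ extreme points. For some $\delta>0$, every $B_k$ with $k$ large has $N$ disjoint $\delta$-caps.*

(ii) *For each $j$ there is $\delta>0$ such that every convex body in $\mathbb R^j$ has $j+1$ disjoint $\delta$-caps.*

*Proof.* By Straszewicz's theorem the exposed points are dense among the extreme points, so $K$ has $N$ exposed points. For small $\delta$, the $\delta$-caps of $K$ in the exposing directions are disjoint. Every limit point of the corresponding caps of $B_k$ lies in the matching cap of $K$. Compactness gives (i).

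If (ii) failed, there would be bodies $B_k$ without $j+1$ disjoint $k^{-1}$-caps. Invertible affine maps carry $\delta$-caps to $\delta$-caps. We may therefore assume, along a subsequence, that $B_k$ converges to a convex body. This contradicts (i). $\square$

**Proposition 7.2.** *Under the assumptions of Theorem 3.1,*
$$\liminf_k\ \Psi(P_k,t_k)/(LLt_k^{-1})^m\ge d\,\omega\operatorname{vert}(K).$$

*Proof.* We suppress $k$ and take it large. By affine invariance we may assume $B(r)\to K$. Put
$$B=B(r_+),\qquad\varepsilon=\mu(B^c),\qquad\eta=(\log r)^2/r .$$
By (7.1) and (7.2), $B\to K$ and $\varepsilon\to0$. Let $\Delta$ bound the diameters of the bodies $B$. Since $f_0|B|\ge P(B)\to1$, the values $f_0$ are bounded away from $0$.

Write $f_\mu=e^rf$ for the density of $\mu$. If $z\in B$ is at distance at least $\eta/2$ from $\partial B$, then $z+(\eta/2\Delta)(z-z_0)\in B$. Log-concavity gives
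$$f_\mu(z)\ge f_0\exp\Big(r-\frac{r_+}{1+\eta/2\Delta}\Big)\ge f_0\,r^{-d-1}\exp\Big(\frac{(\log r)^2}{3\Delta}\Big)=:f_* . \tag{7.3}$$
It follows that
$$W:=\tfrac12\eta^df_*\to\infty,\qquad \omega':=\int_0^W\psi_\varepsilon(w)\,dw\to\omega .$$

Fix a finite $N\le\operatorname{vert}(K)$. By Lemma 7.1, choose $\delta$, independent of $k$, such that $B$ has $N$ disjoint $\delta$-caps and every convex body of dimension $j<d$ has $j+1$ of them. Put $\eta_j=\eta\delta^{1-j}$.

For an affine subspace $F$ meeting $B$, define
$$\ell(F)=\max_{z\in F\cap B}\operatorname{dist}(z,\partial B),\qquad I(F)=\int_{F\cap B}\psi f_\mu,\qquad J(F)=\int_{F\setminus B}f_\mu ,$$
the integrals being taken with respect to Lebesgue measure on $F$.

A *descent* to $F_j$ is a sequence of affine subspaces $\mathbb R^d=F_d\supset\cdots\supset F_j$, all meeting $\operatorname{int}B$, with $\dim F_i=i$. For each $i>j$ it includes a choice of unit normal $\mathbf e_i$ to $F_{i-1}$ within $F_i$. Let $S_i$ be the hyperplane of $F_i$ supporting $B\cap F_i$ with outer normal $\mathbf e_i$. Let $h_i$ be the distance from $F_{i-1}$ to $S_i$, and put $V=\prod_{i>j}h_i$.

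We claim that every descent to $F=F_j$, with $1\le j<d$ and $\ell(F)\ge\eta_j$, satisfies
$$I(F)+(j+1)!\,J(F)\ge j(j+1)\,\frac{\omega'}{V}\Big(\log\frac{\ell(F)}{\eta_j}\Big)^{j-1}. \tag{7.4}$$
The last factor is read as $1$ when $j=1$.

*The case $j=1$.* Each $S_i$ misses $\operatorname{int}B$, so it lies in a hyperplane of $\mathbb R^d$ missing $\operatorname{int}B$. That hyperplane does not contain $F_i$. Hence the signed distance to $S_i$ on $F_i$, taken nonnegative on $B\cap F_i$, extends to an affine function $\alpha_i$ that is nonnegative on $B$.

Let $\mathbf e_1$ be either unit vector along the line $F$. The derivative of $\alpha_i$ is $-1$ along $\mathbf e_i$, and $0$ along $\mathbf e_1,\ldots,\mathbf e_{i-1}$. Therefore
$$z\mapsto(\alpha_2(z),\ldots,\alpha_d(z),\,z\cdot\mathbf e_1)$$
is a volume-preserving system of affine coordinates. In it, $B\subset[0,\infty)^m\times\mathbb R$, and $F$ is the vertical line over $(h_2,\ldots,h_d)$. Theorem 2.1 gives
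$$\psi(x)\ge\psi_\varepsilon(w(x)),\qquad w(x)=V\int_0^\infty f_\mu(x+u\mathbf e_1)\,du,$$
at every $x\in F$ interior to the support. Since $F$ meets that interior, this omits at most two points of $F$ at which $f_\mu>0$.

Choose $z_*\in F\cap B$ at distance at least $\eta$ from $\partial B$. Then every $h_i$ is at least $\eta$, and (7.3) gives $w(z_*)\ge\eta^m\cdot\frac12\eta f_*=W$. Along the ray from $z_*$ in direction $\mathbf e_1$, the function $w$ decreases continuously to $0$, and $f_\mu\,dx=-dw/V$. So the integral of $\psi f_\mu$ over this ray is at least $\omega'/V$. The two choices of $\mathbf e_1$ give $I(F)+J(F)\ge2\omega'/V$, which implies (7.4).

*The induction step.* Let $j\ge2$, and take $j+1$ disjoint $\delta$-caps of $B\cap F$. Consider one of them. Let $b$ be the width of $B\cap F$ in its direction, and let $F(h)$ be the slice of $F$ at distance $h$ inside its supporting hyperplane.

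Distance to $\partial B$ is concave on $B$. Hence $h\mapsto\ell(F(h))$ is concave and nonnegative on $[0,b]$, with maximum $\ell(F)$. Consequently
$$\ell(F(h))\ge\ell(F)h/b,\qquad0<h\le b/2 .$$
Extending the descent to $F(h)$ replaces $V$ by $Vh$. The induction hypothesis applies for $h_0\le h\le\delta b$, where $h_0=b\eta_{j-1}/\ell(F)$. Thus
$$\begin{aligned}\int_{h_0}^{\delta b}\big(I(F(h))+j!\,J(F(h))\big)\,dh
&\ge(j-1)j\,\frac{\omega'}V\int_{h_0}^{\delta b}\Big(\log\frac h{h_0}\Big)^{j-2}\frac{dh}h\\
&=j\,\frac{\omega'}V\Big(\log\frac{\ell(F)}{\eta_j}\Big)^{j-1}.\end{aligned} \tag{7.5}$$
Now sum over the caps. They are disjoint, so the integrals of $I(F(h))$ add up to at most $I(F)$. Each integral of $J(F(h))$ is at most $J(F)$. This proves (7.4).

Finally, apply the calculation (7.5) with $j=d$, $F=\mathbb R^d$ and $V=1$ to the $N$ disjoint caps of $B$. It gives
$$\Psi(P,t)+N\,d!\,\varepsilon\ge Nd\,\omega'\big(\log(\ell(\mathbb R^d)/\eta_d)\big)^m .$$
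Here $\ell(\mathbb R^d)$ converges to the inradius of $K$, so the logarithm is asymptotic to $\log r=LLt^{-1}$. Since $N\le\operatorname{vert}(K)$ was arbitrary, the proposition follows. $\square$

The matching calculation for polytopes will be proved in Sect. VIII.

**Proposition 7.3.** *For a polytope $K$ with $0$ in its interior,*
$$\Psi(P_K,t)\sim\frac{\omega\operatorname{flag}(K)}{m!}\,(LLt^{-1})^m\quad\text{as }t\to0 .$$

*Proof of Theorems 3.1, 3.2 and 4.1.* The first choice of $\psi$ in Propositions 7.2 and 7.3 gives Theorems 3.1 and 3.2.

For the second choice, put $p_n=\mathbb P[X_{n+1}\notin\operatorname{conv}\{X_1,\ldots,X_n\}]$. This sequence is nonincreasing, and $\mathbb EN_n=np_{n-1}$ by symmetry. If $Z$ is Poisson with mean $\lambda$, then $\Psi(P,1/\lambda)=\lambda\,\mathbb Ep_Z$. Hence
$$p_{n-1}\,\mathbb P[Z<n]\le\lambda^{-1}\Psi(P,1/\lambda)\le p_{n-1}+\mathbb P[Z<n].$$
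For $\lambda=n-n^{2/3}$ we have $\mathbb P[Z<n]\to1$. For $\lambda=n+n^{2/3}$, Chernoff's bound gives
$$\mathbb P[Z<n]\le\exp(-n^{1/3}/4). \tag{7.6}$$
By (7.1), replacing $1/n$ by either value of $1/\lambda$ does not change a limit shape. Theorem 4.1 now follows from the two propositions. $\square$

*Proof of Theorem 5.1.* We use three known facts about log-concave laws, in which $C$ depends only on $d$. The first two are proved for all $t<\max D_P$, and Grünbaum's inequality gives $\max D_P\ge1/e$.

(a) For $0<t<1/e$, $P\{D_P=t\}=0$ (Pafis 2026a, Lemma 2.3).

(b) For $0<t<1/e$, there are at most $Cg(t)$ Borel sets, each of probability at most $Ct$, such that every $H\in\mathscr H$ with $P(H)\le t$ lies in one of them (Pafis 2026a, Theorem 1.4).

(c) For $0<s<t<1$, $g(t)\le C(1+\log(t/s))^{d-1}g(s)$ (Giannopoulos and Pafis 2026; see also (1.5) in Pafis 2026a).

Put $t=1/(nx)$, so that $G=na(t)$. If $R_n\le x$, then almost surely $D_P(X_i)\ge t$ for all $i\le n$. By (a), this has probability $(1-a(t))^n\le e^{-G}$. This proves (5.1).

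By (b) and (c), after increasing $C$, there is for each $k\ge2$ a family $\mathscr A_k$ of at most $Ckg(t)$ Borel sets, each of probability at most $Ckt$, such that every half space of probability at most $kt$ lies in one of them. When $kt\ge1/e$ we simply take $\mathscr A_k=\{\mathbb R^d\}$.

Let $\lambda=n+n^{2/3}$ and $\Pi=\Pi_{\lambda P}$. Let $\Omega$ be the event that $\Pi(E_t)=0$ and that $\Pi(S)<k$ for all $k\ge2$ and $S\in\mathscr A_k$. On $\Omega$, a half space containing $k\ge1$ points has probability greater than $kt$. Hence on $\Omega$,
$$\Pi(H)\le P(H)/t\quad\text{for all }H\in\mathscr H. \tag{7.7}$$

Since $\lambda t\le2/x$, we may choose $A$ so large that $eC\lambda t\le\frac12$ for $x\ge A$. For $S\in\mathscr A_k$,
$$\mathbb P[\Pi(S)\ge k]\le(Ck\lambda t)^k/k!\le(eC\lambda t)^k .$$
Decreasing events of a Poisson process are positively correlated, by the Harris inequality (Last and Penrose 2018, Theorem 20.4). Using $1-u\ge e^{-2u}$ for $0\le u\le\frac12$, we get
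$$\mathbb P(\Omega)\ge\exp\Big(-\lambda a(t)-2Cg(t)\sum_{k\ge2}k(eC\lambda t)^k\Big)\ge\exp\big(-\lambda a(t)(1+C'\lambda t)\big),$$
where $C'=C'(d)$. If $A\ge4C'$, then $\lambda a(t)(1+C'\lambda t)\le(1+A/x+n^{-1/3})G$.

Realize $\Pi$ as $\{X_1,\ldots,X_Z\}$, with $Z$ an independent Poisson variable. By (7.7), $R_n\le x$ on $\Omega\cap[Z\ge n]$. Now (7.6) gives (5.2). $\square$

*Proof of Corollary 5.2.* Fix $x_0\ge A$. We have $e^{-G}-e^{-(1+u)G}\le u$ for $u\ge0$. So for $x\ge x_0$, the difference in (5.3) is at most $A/x_0+o(1)$ in absolute value, uniformly. For $1\le x\le x_0$, both terms tend to $0$ uniformly, by (5.1) and Corollary 3.4. Letting $x_0\to\infty$ proves (5.3).

The assertion about $P_K$ follows from (5.3) and Theorem 3.2. Taking $K$ to be a simplex gives the lower bound in (5.4). The upper bound follows from (5.1) and (1.4). $\square$

*Proof of Theorem 5.3.* Suppose $0<c<\liminf_{t\to0}g(t)/(LLt^{-1})^m$. By (5.1), there is $\delta>0$ such that for large $n$,
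$$\mathbb P[R_n\le c(LLn)^{d-2}]\le(Ln)^{-1-\delta}.$$
These probabilities are summable along $n=\lfloor\tau^j\rfloor$ for every $\tau>1$. Since $nR_n$ is nondecreasing, the Borel–Cantelli lemma shows that the lower limit is at least $c/\tau$ a.s. This proves (i), and the lower bound $\kappa(K)$ in (ii).

Now let $P=P_K$. If $d\ge3$, fix any $c>\kappa(K)$. If $d=2$, fix $c\ge A$ with $(1+A/c)\kappa(K)<c$. Put $n_j=j^{3j}$, and let $R_j'$ be the largest ratio for the sample $\{X_i:n_{j-1}<i\le n_j\}$. Then
$$R_{n_j}\le R_j'+j^{-3}R_{n_{j-1}} . \tag{7.8}$$

Apply (5.2) to $R_j'$ with $x_j=c(LLn_j)^{d-2}$. By Theorem 3.2, the corresponding $G$ is asymptotic to $c^{-1}\kappa(K)\log j$. Hence $\mathbb P[R_j'\le x_j]\ge1/j$ for large $j$. These events are independent, so infinitely many of them occur a.s.

Also by (5.2) and Theorem 3.2,
$$\mathbb P[R_{n_{j-1}}>j^2]=O\big(j^{-2}(\log j)^m\big).$$
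So the last term of (7.8) tends to $0$ a.s. The lower limit is therefore at most $c$, which proves (ii). $\square$

## VIII. Proof for the Polytope Examples

*Proof of Proposition 7.3.* Write $\|\cdot\|$ for $\|\cdot\|_K$. Constants in this proof may depend on $K$.

For a flag $\Phi_1\subset\cdots\subset\Phi_d$, with $\dim\Phi_j=j-1$, let $v_j$ be the centroid of $\Phi_j$. Let $\Gamma$ be the cone generated by $v_1,\ldots,v_d$. As the flag varies, these cones partition $\mathbb R^d$ up to null sets. It suffices to show, for one flag, that
$$(\log r)^{-m}\int_\Gamma\psi\,d\mu\to\omega/m!\,. \tag{8.1}$$

Use coordinates $x=\sum x_jv_j$. In them, $\mu$ has density $\lambda e^{-\|x\|}$, where $\lambda=P_K(\Gamma)/t$. On the cone over the facet $\Phi_d$, we have $\|x\|=\sum x_j$. Put $\sigma_j=x_j+\cdots+x_d$, so that $\Gamma=\{\sigma_1\ge\cdots\ge\sigma_d\ge0\}$. On $\Gamma$, define $w$ and $\beta=(\beta_2,\ldots,\beta_d)$ by
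$$w=\lambda e^{-\sigma_1}\prod_{j=2}^d(1+\sigma_j),\qquad1+\sigma_j=r^{\beta_j}.$$
Then
$$d\mu=(\log r)^m\,dw\,d\beta . \tag{8.2}$$
We apply dominated convergence in the variables $(w,\beta)$.

*Domination.* The point $v_j$ is relatively interior to the cone over $\Phi_j$, and that cone contains $v_1,\ldots,v_j$. So for some $\delta>0$, it contains $v_j-\delta(v_1+\cdots+v_j)$, for every $j$. Multiplying by $x_j$ and summing shows that, for $x\in\Gamma$, the point $x-\delta\sum\sigma_iv_i$ lies in the cone over $\Phi_d$. Hence so does $x+\sum b_iv_i$ whenever $|b_i|\le\delta\sigma_i$ for all $i$. In particular,
$$\Big\|x+\sum_{j\ge2}u_j(v_j-v_1)\Big\|=\sigma_1\quad\text{if }|u_j|\le\delta\sigma_j/d\text{ for all }j\ge2.$$

Since $\|\cdot\|$ is Lipschitz, it is at most $\sigma_1+C$ on the parallelepiped
$$\Big\{x+u_1v_1+\sum_{j\ge2}u_j(v_j-v_1):\ |u_1|\le1,\ |u_j|\le\delta(1+\sigma_j)/d\Big\}.$$
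The signs of the $u_j$ divide this set into $2^d$ parts, each of $\mu$-measure at least $cw$. Every half space containing $x$ contains one of the parts. If every part contains a point of $\Pi_\mu$, then $x\in\operatorname{conv}\Pi_\mu$. For both choices of $\psi$, it follows that
$$\psi(x)\le2^de^{-cw}. \tag{8.3}$$

On $\Gamma$ we also have $\sigma_2\le\sigma_1\le\log(\lambda/w)+m\log(1+\sigma_2)$. Hence $\sigma_2\le2r+2|\log w|+C$, and for large $r$,
$$0\le\beta_d\le\cdots\le\beta_2\le2+\log(1+|\log w|). \tag{8.4}$$
The bound (8.3) is integrable over the region (8.4).

*The pointwise limit.* Fix $w$ and $\beta$ with $\beta_2>\cdots>\beta_d>0$, and let $t\to0$. The corresponding point $x$ has $\sigma_1=r+O(\log r)$. If $\beta_2>1$, it is eventually outside $\Gamma$. Suppose instead that $\beta_2<1$. Then it is eventually inside $\Gamma$, and $x_j\sim r^{\beta_j}$ for $j\ge2$. In particular,
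$$w':=\lambda e^{-\sigma_1}x_2\cdots x_d\to w .$$
We claim that, if $\varphi$ is continuous at $w$,
$$D_\mu(x)\to e^mw,\qquad q_\mu(x)\to\varphi(w). \tag{8.5}$$

First give $z=\sum z_jv_j$ the coordinates $s_{j-1}=z_j/x_j$ $(j\ge2)$ and $y=\sum z_j-\sigma_1$. Then $x$ becomes $x_*$. For fixed $M$, the box $Q_M=[0,M]^m\times[-M,M]$ is eventually contained in $\Gamma$, since $x_j=o(\sigma_1)$ for $j\ge2$. On this box $\mu=\Lambda_{w'}$. Writing $\Lambda_w^M$ for the restriction of $\Lambda_w$ to $Q_M$, we obtain
$$\liminf D_\mu(x)\ge D_{\Lambda_w^M}(x_*),\qquad\limsup q_\mu(x)\le q_{\Lambda_w^M}(x_*).$$

Let $M\to\infty$. The second bound decreases to $\varphi(w)$, because membership in a convex hull involves only finitely many points. For the first, the $\Lambda_w^M$-mass of a half space with $x_*$ on its boundary is continuous in the unit normal. By (2.1), it increases with $M$ to a limit of at least $e^mw$. Compactness of the sphere now gives
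$$\liminf D_\mu(x)\ge e^mw,\qquad\limsup q_\mu(x)\le\varphi(w).$$

For the reverse inequalities we use Theorem 2.1. Choose linear functions $\xi_j$ with $\xi_j\le1$ on $K$, and equality exactly on $\Phi_j$. Then $\xi_j\le\|\cdot\|$, $\xi_d(z)=\sum z_i$, and
$$\xi_d(z)-\xi_j(z)=\sum_{i>j}(1-\xi_j(v_i))z_i,\qquad c_j:=1-\xi_j(v_{j+1})>0\quad(j\le m).$$
So the affine coordinates
$$(r_+-\xi_1(z),\ \ldots,\ r_+-\xi_m(z),\ \xi_d(z))$$
have Jacobian of absolute value $c_1\cdots c_m$. In them, $B(r_+)=r_+K$ lies in $[0,\infty)^m\times\mathbb R$. By (7.2) we may take $\varepsilon\to0$.

Since $r_+-\sigma_1=O(\log r)$, the first $m$ coordinates of $x$ satisfy $h_j\sim c_jx_{j+1}$. The density of $\mu$ in these coordinates is at most $\lambda e^{-\xi_d}/(c_1\cdots c_m)$. The quantity called $w$ in Theorem 2.1 is therefore at most
$$h_1\cdots h_m\,\lambda e^{-\sigma_1}/(c_1\cdots c_m)=(1+o(1))w .$$
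Now (2.2) and the monotonicity of $\varphi$ give the reverse inequalities. This proves (8.5).

It follows that, for almost every $(w,\beta)$,
$$1_\Gamma(x)\,\psi(x)\to\psi_0(w)\,1\{1>\beta_2>\cdots>\beta_d>0\}.$$
The limit has integral $\omega/m!$. By (8.2)–(8.4) and dominated convergence, (8.1) follows. $\square$
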